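\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Blow up for generic smooth target functions in the training\\
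of shallow ReLU networks with multidimensional input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study gradient flows (GFs) and stochastic gradient descent (SGD) for the mean square true risk of artificial neural networks with one hidden ReLU layer, a trainable output bias, and input dimension $d\ge2$. The inputs are distributed on a cube, with a Lipschitz density which is smooth and positive in the interior. We prove that blow up occurs for generic target functions. There is a set of targets, open and dense in $C^r$ for every $r\in\{0,1,\dots,\infty\}$, such that for each of these targets and every sufficiently large width all GF trajectories from a non-empty open set of initial values diverge. Their norm is of exact order $t^{1/3}$ and their realization functions develop jumps. This includes densities for which the risk is known to have global minimum points. For the Lipschitz targets in this set, SGD with bounded labels and small learning rates $\gamma n^{-\alpha}$, $3/4<\alpha\le1$, diverges with probability close to one when started in a suitable open set. For uniform inputs, four hidden neurons suffice for small perturbations of almost every affine function in the direction of almost every polynomial of any fixed degree at least $4d+5$.
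\end{abstract}

\tableofcontents

\section{Introduction}

Many convergence theorems for the training of artificial neural networks (ANNs) by gradient flows (GFs) or by stochastic gradient descent (SGD) assume that the parameters stay bounded. Gallon, Jentzen, and Lindner \cite{GJL} showed that this assumption can fail. For many smooth activation functions they obtain blow up of asymptotically optimal trajectories with a polynomial target function. For the ReLU activation function their target has a jump.

In all of these examples the risk has no global minimum point. Shallow ReLU ANNs, in contrast, do possess global minimum points for Lipschitz targets in one dimension \cite{JR} and, under assumptions on the input density, for all continuous targets in every dimension \cite{DK}. In \cite[Theorem~1.4]{GJL} the existence of minimum points is singled out as an advantage of the ReLU activation. It suggests that ReLU training does not blow up for regular targets, or at least not for typical regular targets and typical initial values. The boundedness question is raised explicitly in \cite{EJRWnorm,DJK}.

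This article shows that in every input dimension $d\ge2$ the opposite is true. A generic smooth target function produces blow up from an open set of initial values at every sufficiently large width. We present three results in this introduction. Theorem~\ref{thm:gf} concerns GFs, Theorem~\ref{thm:sgd} concerns SGD, and Theorem~\ref{thm:four} is a measure-theoretic counterpart in which four hidden neurons are enough. They are stated in Subsections~\ref{ss:gf}--\ref{ss:four}. Earlier work is discussed in Subsection~\ref{ss:lit}, and Subsection~\ref{ss:structure} describes the later sections.

\subsection{Blow up of GFs for generic target functions}\label{ss:gf}

We first fix the notation. Let $a<b$, let $K=[a,b]^d$, let $\fp$ be a probability density on $K$, and let $\sigma(t)=\max\{t,0\}$. We write $\cA$ for the space of affine functions on $\R^d$, identified with $\R^{d+1}$ through the coefficients, and $|\cdot|$ for the Euclidean norm. An ANN with $h$ hidden neurons has the parameter vector $\theta=(w_1,\dots,w_h,v_1,\dots,v_h,c)\in\cA^h\times\R^h\times\R=\R^{\fd}$, where $\fd=(d+2)h+1$. Its realization function and its risk for a target function $f\in C(K)$ are
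\begin{equation}
\cN^\theta=c+\sum_{i=1}^h v_i\,\sigma(w_i)
\qquad\text{and}\qquad
\cL_f(\theta)=\int_K(\cN^\theta(x)-f(x))^2\,\fp(x)\dd x .
\end{equation}
The gradient $\mathfrak g(\theta;x,y)$ for one sample $(x,y)$, with the usual convention $\sigma'(0)=0$, has the components
\begin{equation}\label{eq:sample}
(\mathfrak g_{w_i},\mathfrak g_{v_i},\mathfrak g_c)
=2(\cN^\theta(x)-y)\,\bigl(v_i\ind_{\{w_i(x)>0\}}(x,1),\ \sigma(w_i(x)),\ 1\bigr).
\end{equation}
The generalized gradient of the risk is $\cG_f(\theta)=\int_K\mathfrak g(\theta;x,f(x))\fp(x)\dd x$. A GF trajectory is a function $\Theta\in C([0,\infty),\R^\fd)$ with $\Theta_t=\Theta_0-\int_0^t\cG_f(\Theta_s)\dd s$ for all $t\ge0$. The risk is continuously differentiable near all GF trajectories constructed below, so the convention for $\sigma'(0)$ does not affect them.

\begin{theorem}\label{thm:gf}
Let $d\ge2$, let $\eta>0$, and assume that $\fp$ is Lipschitz continuous on $K$ and is infinitely differentiable and positive in the interior of $K$. Then there exists $\cU\subseteq C(K)$ with the following properties. The set $\cU$ is open in the supremum norm and $\cU\cap C^\infty(K)$ is dense in $C^\infty(K)$. For every $f\in\cU$ there exists $h_0\in\N$ such that for every $h\ge h_0$ there is a non-empty open set $V\subseteq\{\theta\in\R^\fd\colon\cL_f(\theta)<\eta\}$, each point of which is the initial value of exactly one GF trajectory $\Theta$. For each of these trajectories there exists $C>0$ such that
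\begin{enumerate}[label=(\roman*)]
\item\label{it:rate} $C^{-1}(1+t)^{1/3}\le|\Theta_t|\le C(1+t)^{1/3}$ for all $t\ge0$,
\item\label{it:risk} $\cL_f(\Theta_t)-\lim_{s\to\infty}\cL_f(\Theta_s)\ge C^{-1}(1+t)^{-1/3}$ for all $t\ge0$, and
\item\label{it:jump} the functions $\cN^{\Theta_t}$, $t\ge0$, form a relatively compact subset of $L^2(K)$, and none of their accumulation points as $t\to\infty$ has a continuous representative.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:gf} is proved in Subsection~\ref{ss:proofs} by combining Proposition~\ref{prop:gf} with Theorem~\ref{thm:dense}. It shows that $\cU\cap C^r(K)$ is open and dense in $C^r(K)$ for every $r\in\{0,1,\dots,\infty\}$, and that the polynomials in $\cU$ are dense as well. For $f\in\cU$ and $h\ge h_0$, every random initialization with a positive Lebesgue density leads to blow up with positive probability. If $\fp$ vanishes on $\partial K$, then $\cL_f$ has a global minimum point for every $f\in C(K)$ and every $h$ by \cite[Theorem~1.1]{DK}. In this case blow up and the existence of minimum points therefore coexist generically.

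The width $h_0$ depends on $f$. We do not obtain a lower bound for the probability of blow up which is uniform in $h$, and the neurons beyond the first $h_0$ are inactive on $V$.

The mechanism is as follows. Two large neurons with nearly opposite half-spaces create a steep step together with a large linear function. Two such pairs can cancel their linear functions if the two steps are nearly parallel. The remainder is proportional to the size of the neurons times the angle between the steps, and the ANN uses it to fit the linear part of $f$. Suppose that the risk would decrease if this angle passed through zero. The angle then shrinks, and the neurons have to grow in order to maintain the linear part.

\subsection{Blow up of SGD for generic target functions}\label{ss:sgd}

The trajectories in Theorem~\ref{thm:gf} are confined by a barrier in the risk landscape. The next result shows that this barrier also withstands time discretization and sampling noise.

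\begin{theorem}\label{thm:sgd}
Under the assumptions of Theorem~\ref{thm:gf}, the set $\cU$ and the widths $h_0$ can be chosen such that the following holds in addition. Let $f\in\cU$ be Lipschitz continuous, let $h\ge h_0$, and let $\delta\in(0,1)$. Let $(X_n,Y_n)$, $n\in\N$, be i.i.d., where $X_1$ has density $\fp$, $Y_1$ is bounded, and $\mathbb E[Y_1|X_1]=f(X_1)$. Then there exist a non-empty open set $V'\subseteq\R^\fd$ and $\bar\gamma>0$ such that for all $\Theta_0\in V'$ and all positive numbers $\gamma_n$, $n\in\N$, with
\begin{equation}\label{eq:steps}
\sum_{n=1}^\infty\gamma_n=\infty
\qquad\text{and}\qquad
\sum_{n=1}^\infty\gamma_n^2(1+\gamma_1+\dots+\gamma_n)^2\le\bar\gamma
\end{equation}
the process $\Theta_n=\Theta_{n-1}-\gamma_n\mathfrak g(\Theta_{n-1};X_n,Y_n)$ satisfies $\mathbb P(\lim_{n\to\infty}|\Theta_n|=\infty)\ge1-\delta$.
\end{theorem}

Theorem~\ref{thm:sgd} follows from Proposition~\ref{prop:sgd} and Theorem~\ref{thm:dense}; see Subsection~\ref{ss:proofs}. Condition \eqref{eq:steps} holds for $\gamma_n=\gamma n^{-\alpha}$ if $3/4<\alpha\le1$ and $\gamma$ is sufficiently small.

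\subsection{Blow up with four hidden neurons}\label{ss:four}

An open and dense set can have small measure. For weakly nonlinear polynomial targets we also prove an almost everywhere statement, with a width that depends neither on the target nor on the dimension.

\begin{theorem}\label{thm:four}
Let $d\ge2$, let $\fp$ be constant, and let $r\ge4d+5$ be an integer. Then for Lebesgue almost every polynomial $g$ of degree at most $r$ there is a linear hyperplane $\cA_g\subseteq\cA$ with the following property. For every $A_0\in\cA\setminus\cA_g$ there exists $\eps_0>0$ such that for $f=A_0+\eps g$ with $0<|\eps|<\eps_0$ and for every $h\ge4$
\begin{enumerate}[label=(\alph*)]
\item there is a non-empty open set of initial values whose GF trajectories exist, are unique, and satisfy items \ref{it:rate}--\ref{it:jump} of Theorem~\ref{thm:gf}, and
\item the conclusion of Theorem~\ref{thm:sgd} holds.
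\end{enumerate}
\end{theorem}

Theorem~\ref{thm:four} is proved in Subsection~\ref{ss:fourproof}.

\subsection{Literature overview}\label{ss:lit}

For piecewise polynomial targets and densities, every GF trajectory of a shallow ReLU ANN which does not diverge converges to a critical point, and its risk converges at the rate $1/t$ \cite[Theorem~1.2]{EJRW}. By Theorem~\ref{thm:gf}, for $d\ge2$ and uniform inputs both conclusions fail for a dense set of polynomials once the non-divergence assumption is removed. Convergence results for SGD under boundedness assumptions can be found in \cite{DDKL,DKsgd}.

Divergence caused by the absence of minimum points is studied in \cite{PRV,GJL,KGDJ}. The article \cite{KGDJ} treats polynomial targets and a class of analytic activation functions, and it points out that its divergence result does not hold for the ReLU activation. An open set of trajectories growing like $t^{1/3}$ appears for a different, analytic model in \cite[Proposition~21]{Quiver}. Directional convergence of divergent trajectories of definable $C^1$ potentials is proved in \cite{DoJK}.

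The work closest to ours, apart from \cite{GJL}, is that of Dereich and Kassing \cite{DK}. Building on \cite{DJK}, they describe the discontinuous limits of shallow ReLU ANNs. In particular, they observe that jumps with linearly dependent normals come with an arbitrary affine part at no extra cost in neurons \cite[Definition~2.1(b)]{DK}, and they show that discontinuous limits are not globally optimal. We use limits of precisely this kind and show that, for generic targets, some of them attract the training process nevertheless. The attracting regions are of the type called spurious valleys in \cite{VBB}.

Our density argument borrows three known ideas. These are the description of wide shallow ANNs by measures and Radon transforms \cite{Bach,OWSS}, the confinement of atoms by a dual certificate from sparse spike recovery \cite{CFG,DP}, and the separation of ridge functions by directional derivatives (see, e.g., \cite{Pinkus}). The analysis of the dynamics uses the well-known balancing law for homogeneous networks \cite{DHL} and an almost supermartingale argument in the manner of \cite{RS}.

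\subsection{Structure of the article}\label{ss:structure}

Section~\ref{sec:valley} introduces valleys at infinity and shows that they force GFs and SGD to blow up. Section~\ref{sec:dense} constructs such valleys for a dense set of smooth targets and completes the proofs of Theorems~\ref{thm:gf} and \ref{thm:sgd}. Section~\ref{sec:four} contains the proof of Theorem~\ref{thm:four}.

\section{Blow up phenomena in valleys at infinity}\label{sec:valley}

In this section we reduce blow up to a static condition on the target. In Subsection~\ref{ss:coordinates} we introduce coordinates $(\tau,\omega)$ in which $\tau=0$ corresponds to infinitely large parameters. Proposition~\ref{prop:E} shows that the risk is continuously differentiable up to $\tau=0$. A valley at infinity is a local minimum on $\{\tau=0\}$ at which the risk increases with $\tau$; see Definition~\ref{def:valley}. Its consequences for GFs and SGD are Propositions~\ref{prop:gf} and \ref{prop:sgd}. Both rest on the gradient estimate in Lemma~\ref{lem:grad}. Throughout the article the letter $C$ denotes positive constants which may change from line to line.

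\subsection{Mathematical description of ANNs near infinity}\label{ss:coordinates}

\begin{setting}\label{set:main}
Let $d\ge2$, $K$, and $\fp$ be as in Theorem~\ref{thm:gf}, and write $\langle\varphi,\psi\rangle=\int_K\varphi\psi\fp\dd x$ and $\|\varphi\|_2=\langle\varphi,\varphi\rangle^{1/2}$. Given $e_0\in\R^d\setminus\{0\}$, $m\in\N_0$, and signs $\varsigma_1,\dots,\varsigma_m\in\{-1,1\}$, let $\Omega$ be the affine space of all
\[
\omega=(e,q_1,q_2,A,j_1,j_2,u_1,\dots,u_m)\in\R^d\times\R^2\times\cA^{m+3}
\quad\text{with}\quad e\cdot e_0=1.
\]
Put $n_1(x)=e\cdot x+q_1$ and $n_2(x)=-e\cdot x+q_2$. Call $\omega$ regular if $q_1+q_2<0$, both hyperplanes $\{n_k=0\}$ meet the interior of $K$, and $u_i\ne0$ for all $i\le m$. For $\tau\ge0$, $n,j\in\cA$, and $f\in C(K)$ let
\begin{gather}
S_\tau(n,j)=j\int_0^1\ind_{\{n+s\tau j>0\}}\dd s,\\
N_{\tau,\omega}=A+\sum_{i=1}^m\varsigma_i\sigma(u_i)+S_\tau(n_1,j_1)+S_\tau(n_2+\tau A,j_2),
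\qquad E_f(\tau,\omega)=\|N_{\tau,\omega}-f\|_2^2 .
\end{gather}
For $\tau>0$ put $(\varsigma_{m+1},\dots,\varsigma_{m+4})=(1,-1,1,-1)$, $c=-(q_1+q_2)/\tau$, and
\begin{equation}\label{eq:chart}
u_{m+1}=\frac{n_1}{\tau}+j_1,\quad u_{m+2}=-\frac{n_1}{\tau},\quad
u_{m+3}=\frac{n_2}{\tau}+A+j_2,\quad u_{m+4}=-\frac{n_2}{\tau}-A .
\end{equation}
For non-constant $n\in\cA$ write $[\varphi]_n=|\nabla n|^{-1}\int_{K\cap\{n=0\}}\varphi\,\fp\dd\mathcal H^{d-1}$.
\end{setting}

Since $S_0(n,j)=j\ind_{\{n>0\}}$, the function $N_{0,\omega}$ jumps by $j_1$ and $j_2$ across two parallel hyperplanes.

\begin{lemma}\label{lem:chart}
Assume Setting~\ref{set:main}. Then $N_{\tau,\omega}=c+\sum_{i=1}^{m+4}\varsigma_i\sigma(u_i)$ for $\tau>0$. The map $(\tau,\omega)\mapsto(u_1,\dots,u_{m+4},c)$ is a diffeomorphism from $(0,\infty)\times\Omega$ onto the open half-space $\{e_0\cdot\nabla u_{m+2}<0\}$. Its inverse is determined by
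\begin{equation}\label{eq:inverse}
\begin{gathered}
\tau=-(e_0\cdot\nabla u_{m+2})^{-1},\qquad n_1=-\tau u_{m+2},\qquad q_2=-\tau c-q_1,\\
A=c-u_{m+2}-u_{m+4},\qquad j_1=u_{m+1}+u_{m+2},\qquad j_2=u_{m+3}+u_{m+4}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The identity $\sigma(t)-\sigma(-t)=t$ gives
\[
\sigma(n/\tau+j)-\sigma(-n/\tau)=n/\tau+\sigma(n/\tau+j)-\sigma(n/\tau)=n/\tau+S_\tau(n,j).
\]
Apply this to $(n_1,j_1)$ and $(n_2+\tau A,j_2)$, and use $c+(n_1+n_2)/\tau=0$. This proves the first claim. Substitution shows that \eqref{eq:inverse} is the inverse map.
\end{proof}

\subsection{Properties of the risk function near infinity}

We use the following elementary fact repeatedly. If $u$ is a non-zero affine function, then the part of a cube on which $|u|\le t$ has volume at most $Ct$, locally uniformly in $u$. Hence
\begin{equation}\label{eq:indicator}
u\mapsto\ind_{\{u>0\}}\ \text{is locally Lipschitz on $\{u\ne0\}$ with values in $L^1$ of the cube.}
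\end{equation}

\begin{lemma}\label{lem:half}
Assume Setting~\ref{set:main} and let $n$ range over the non-constant affine functions whose zero set meets the interior of $K$. For $\varphi\in C(K)$ let $I(n,\varphi)=\int_{K\cap\{n>0\}}\varphi\fp\dd x$. Then $I(\cdot,\varphi)$ is continuously differentiable with derivative $\cA\ni\psi\mapsto[\varphi\psi]_n$. Locally uniformly in $n$ it holds that $|[\varphi]_n|\le C\|\varphi\|_\infty$. For Lipschitz $\varphi$ the map $n\mapsto[\varphi]_n$ is locally Lipschitz, with constants controlled by the Lipschitz norm of $\varphi$.
\end{lemma}

\begin{proof}
Locally, after a permutation of the coordinates, $\partial_1n\ne0$. Write $x=(x_1,y)$. The zero set of $n$ is a graph $x_1=t_n(y)$, where the affine function $t_n$ depends smoothly on $n$, and
\[
[\varphi]_n=|\partial_1n|^{-1}\int_{[a,b]^{d-1}}\ind_{\{a<t_n(y)<b\}}\,(\varphi\fp)(t_n(y),y)\dd y .
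\]
Neither $t_n-a$ nor $t_n-b$ is the zero function. Thus \eqref{eq:indicator} yields the bound, the continuity in $n$, and the Lipschitz property. The formula for the derivative follows by integrating first over $x_1$, differentiating for almost every $y$, and applying dominated convergence.
\end{proof}

\begin{prop}\label{prop:E}
Assume Setting~\ref{set:main}, let $f\in C(K)$, and let $\omega$ be regular. Then $E_f$ extends to a $C^1$ function on a neighborhood of $(0,\omega)$ in $\R\times\Omega$. Its derivative is locally Lipschitz if $f$ is Lipschitz. With
\begin{equation}\label{eq:force}
R=A+\sum_{i=1}^m\varsigma_i\sigma(u_i)-f
\qquad\text{and}\qquad
F_k(\psi)=[\psi\, j_k(2R+j_k)]_{n_k},\quad \psi\in\cA,\ k\in\{1,2\},
\end{equation}
it holds that
\begin{equation}\label{eq:dtau}
\partial_\tau E_f(0,\omega)=F_2(A)+\sum_{k=1}^2\Bigl(\tfrac12F_k(j_k)-\tfrac16\bigl[|j_k|^3\bigr]_{n_k}\Bigr).
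\end{equation}
The derivative of $E_f(0,\cdot)$ under a variation $(\psi_1,\psi_2)$ of $(n_1,n_2)$ is $F_1(\psi_1)+F_2(\psi_2)$.
\end{prop}

\begin{proof}
Put $n_1^\tau=n_1$ and $n_2^\tau=n_2+\tau A$. On $K$ the function $S_\tau(n_k^\tau,j_k)$ vanishes where $n_k<-C\tau$. As $n_1+n_2$ is a negative constant, these two functions have disjoint supports in $K$ for small $\tau\ge0$.

The set $\{s\in[0,1]\colon n+s\tau j>0\}$ is a final segment of $[0,1]$ where $j>0$ and an initial segment where $j<0$. The square of its length is the integral over it of $2(1-s)$ in the first case and of $2s$ in the second. Therefore
\begin{equation}\label{eq:Eformula}
E_f=\|R\|_2^2+\sum_{k=1}^2\int_0^1I(n_k^\tau+s\tau j_k,\varphi_{k,s})\dd s,
\qquad
\varphi_{k,s}=2Rj_k+2(1-s)\sigma(j_k)^2+2s\,\sigma(-j_k)^2 .
\end{equation}
The right hand side is also defined for small negative $\tau$.

The function $\varphi_{k,s}\in C(K)$ depends on the parameters in a locally Lipschitz way, and it has a locally bounded Lipschitz norm if $f$ is Lipschitz. So Lemma~\ref{lem:half} gives the asserted regularity of the derivative of $I$ in its first argument. The derivatives of $R^2$ and $\varphi_{k,s}$ with respect to $A$, $j_k$, and $u_i$ exist almost everywhere in $K$ and are bounded. By \eqref{eq:indicator} they depend on the parameters in a locally Lipschitz way in $L^1(K)$, as does the indicator function of the domain of integration. This proves the regularity claims. The last claim follows from \eqref{eq:Eformula} and $\int_0^1\varphi_{k,s}\dd s=j_k(2R+j_k)$. Finally,
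\[
\partial_\tau E_f(0,\omega)=F_2(A)+\sum_{k=1}^2\int_0^1[s j_k\varphi_{k,s}]_{n_k}\dd s
=F_2(A)+\sum_{k=1}^2\bigl[Rj_k^2+\tfrac13\sigma(j_k)^3-\tfrac23\sigma(-j_k)^3\bigr]_{n_k},
\]
and $\frac13\sigma(j)^3-\frac23\sigma(-j)^3=\frac12j^3-\frac16|j|^3$. This is \eqref{eq:dtau}.
\end{proof}

\subsection{Valleys at infinity}

\begin{definition}\label{def:valley}
A function $f\in C(K)$ has a \emph{valley at infinity} of order $m$ and level $E_*$ if there are $e_0,\varsigma_1,\dots,\varsigma_m$ as in Setting~\ref{set:main} and an open set $\Omega_0\subseteq\Omega$ of regular points with the following property. The function $E_f(0,\cdot)|_{\Omega_0}$ has the minimum $E_*$, the set $\mathcal M$ of its minimum points is compact, and $\partial_\tau E_f(0,\omega)>0$ for all $\omega\in\mathcal M$.
\end{definition}

\begin{lemma}\label{lem:trap}
Assume Setting~\ref{set:main} and let $f$ have a valley at infinity of order $m$ and level $E_*<\eta$. Then every function in some neighborhood of $f$ in $C(K)$ has a valley at infinity of order $m$ and level less than $\eta$. Moreover, there are a bounded open set $B\subseteq\Omega$, whose closure consists of regular points, and $\tau_0,\kappa,\beta>0$ with $E_*+\beta<\eta$ such that on $Z=[0,\tau_0]\times\overline B$
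\begin{enumerate}[label=(\roman*)]
\item $E_f$ has the regularity stated in Proposition~\ref{prop:E}, $\partial_\tau E_f\ge\kappa$, and $\min_ZE_f=E_*$,
\item\label{it:barrier} the compact set $Z_\beta=Z\cap\{E_f\le E_*+\beta\}$ is contained in $[0,\tau_0)\times B$, and
\item\label{it:sizes} for $\tau>0$ the numbers $|u_1|,\dots,|u_m|$, $\tau|u_{m+1}|,\dots,\tau|u_{m+4}|$, and $\tau c$ lie in a compact subset of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a bounded open neighborhood $B$ of $\mathcal M$ with $\overline B\subseteq\Omega_0$ on whose closure $\partial_\tau E_f(0,\cdot)$ is positive. Then
\begin{equation}\label{eq:open}
\min_{\overline B}\partial_\tau E_f(0,\cdot)>0
\qquad\text{and}\qquad
\min_{\overline B}E_f(0,\cdot)<\min\Bigl\{\eta,\ \min_{\partial B}E_f(0,\cdot)\Bigr\}.
\end{equation}
By \eqref{eq:dtau} these inequalities persist under small uniform perturbations of $f$. They imply the conditions of Definition~\ref{def:valley} with $\Omega_0=B$. This proves the first claim. Items (i) and \ref{it:sizes} hold for small $\tau_0$ and $\kappa$ by compactness and \eqref{eq:chart}. By (i) and \eqref{eq:open}, the minimum of $E_f$ on $(\{\tau_0\}\times\overline B)\cup([0,\tau_0]\times\partial B)$ exceeds $E_*$. This gives \ref{it:barrier} for small $\beta$.
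\end{proof}

\begin{setting}\label{set:V}
Assume the situation of Lemma~\ref{lem:trap} and let $h\ge m+4$. Let $V$ be the set of all $\theta\in\R^\fd$ such that
\begin{enumerate}[label=(\alph*)]
\item $w_i<0$ on $K$ for $i>m+4$, and $\varsigma_iv_i>0$ for $i\le m+4$,
\item the functions $u_i=\varsigma_iv_iw_i$, $i\le m+4$, and the output bias $c$ correspond under Lemma~\ref{lem:chart} to a point $(\tau,\omega)\in(0,\tau_0)\times B$, and
\item $\cL_f(\theta)<E_*+\beta$.
\end{enumerate}
\end{setting}

Conditions (a) and (b) imply $\cN^\theta=N_{\tau,\omega}$ on $K$ and $\cL_f(\theta)=E_f(\tau,\omega)$. The set $V$ is open and non-empty, and $\inf_V\cL_f=E_*$. On $V$ no $w_i$ is zero. Hence $\cL_f$ is $C^1$ on $V$ with gradient $\cG=\cG_f$, and $\cG$ is locally Lipschitz on $V$ by \eqref{eq:indicator}. The components of $\mathfrak g$ which belong to the neurons $i>m+4$ vanish on $V$. By item~\ref{it:sizes}, the output bias $c$ is bounded below on $V$ by a positive constant.

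\begin{lemma}\label{lem:grad}
Assume Setting~\ref{set:V} and let $M>0$. Then there exists $C>0$ such that all $\theta\in V$ with $\max_{i\le m+4}|v_i^2-|w_i|^2|\le M$ satisfy
\begin{gather}
\max_{i\le m+4}(v_i^2+|w_i|^2)\le Cc,\qquad |\cG(\theta)|\ge C^{-1}c^{-2},\label{eq:size}\\
C^{-1}-Cc^{3/2}|\cG(\theta)|\le-c^2\,\partial_c\cL_f(\theta)\le C+Cc^{3/2}|\cG(\theta)|.\label{eq:drift}
\end{gather}
\end{lemma}

\begin{proof}
The first bound in \eqref{eq:size} follows from item~\ref{it:sizes} of Lemma~\ref{lem:trap} and
\begin{equation}\label{eq:vw}
v_i^2+|w_i|^2\le\bigl|v_i^2-|w_i|^2\bigr|+2|u_i| .
\end{equation}
It implies $|v_i|=|u_i|/|w_i|\ge C^{-1}\tau^{-1/2}$ for $m<i\le m+4$. Now vary $\tau$ and keep $\omega$ and all $v_i$ fixed. Then $\partial_\tau c=-c/\tau$. By \eqref{eq:chart} we have $|\partial_\tau w_i|\le C\tau^{-2}/|v_i|\le C\tau^{-3/2}$ for $m<i\le m+4$, and the other parameters do not move. The chain rule gives
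\[
\bigl|\partial_\tau E_f+(c/\tau)\,\partial_c\cL_f\bigr|\le C\tau^{-3/2}|\cG| .
\]
Multiply by $\tau c$, which is bounded above and below, and use $\kappa\le\partial_\tau E_f\le C$. This proves \eqref{eq:drift}. As $c$ is bounded below, the left inequality in \eqref{eq:drift} yields the second bound in \eqref{eq:size}.
\end{proof}

\subsection{Divergence of GFs}

\begin{prop}\label{prop:gf}
Assume Setting~\ref{set:V}. Then every point of $V$ is the initial value of exactly one GF trajectory. This trajectory stays in $V$ and satisfies items \ref{it:rate}--\ref{it:jump} of Theorem~\ref{thm:gf}.
\end{prop}

\begin{proof}
Let $\Theta\colon[0,T)\to V$ be the unique maximal solution in $V$. Its risk is non-increasing and
\begin{equation}\label{eq:energy}
\int_0^T|\cG(\Theta_t)|^2\dd t\le\beta .
\end{equation}
Suppose that $T<\infty$. By \eqref{eq:energy} the limit $\Theta_T$ exists. In particular, $c$ stays bounded and $\tau$ stays bounded away from zero. The limit of $(\tau,\omega)$ lies in $Z_\beta$, and hence in $(0,\tau_0)\times B$. The limits of $u_1,\dots,u_{m+4}$ are non-zero, so the corresponding $v_i$ keep their signs. The other neurons do not move. Thus $\Theta_T\in V$, which contradicts maximality. So $T=\infty$. As $V$ is open and $\cG$ is locally Lipschitz on $V$, there is no other GF trajectory with this initial value.

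By \eqref{eq:sample} we have $v_i\mathfrak g_{v_i}=w_i\cdot\mathfrak g_{w_i}$. Hence $v_i^2-|w_i|^2$ is constant along $\Theta$, and Lemma~\ref{lem:grad} applies with one constant for all $t$. Put $y_t=c_t^3$. Since $\dot c=-\partial_c\cL_f$, inequality \eqref{eq:drift} and Young's inequality give
\[
C^{-1}-C|\cG(\Theta_t)|^2y_t\le\dot y_t\le C+C|\cG(\Theta_t)|^2y_t .
\]
Gronwall's lemma and \eqref{eq:energy} show that $C^{-1}(1+t)\le y_t\le C(1+t)$. By \eqref{eq:size} we have $c_t\le|\Theta_t|\le Cc_t$. This proves item~\ref{it:rate}.

There is $\lambda>1$ such that $c_{t'}\ge2c_t$ whenever $1+t'=\lambda(1+t)$. Therefore
\[
\cL_f(\Theta_t)-\cL_f(\Theta_{t'})\ge\int_t^{t'}\dot c_s^2\dd s\ge\frac{c_t^2}{\lambda(1+t)}\ge C^{-1}(1+t)^{-1/3},
\]
which proves item~\ref{it:risk}.

By dominated convergence, $(\tau,\omega)\mapsto N_{\tau,\omega}$ maps the compact set $Z$ continuously into $L^2(K)$. This gives relative compactness. Since $\tau_t\to0$, every accumulation point equals $N_{0,\omega}$ for some $\omega\in\overline B$. If this function had a continuous representative, then $j_k$ would vanish on $\{n_k=0\}$ for both $k$. Then \eqref{eq:dtau} would give $\partial_\tau E_f(0,\omega)=0<\kappa$, which is impossible. This proves item~\ref{it:jump}.
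\end{proof}

\subsection{Divergence of SGD}

\begin{prop}\label{prop:sgd}
Assume Setting~\ref{set:V} and let $f$ be Lipschitz continuous. Then the conclusion of Theorem~\ref{thm:sgd} holds for $f$ and $h$.
\end{prop}

\begin{proof}
Let $V'$ be a bounded non-empty open subset of $V$ on which $\cL_f<E_*+\delta\beta/2$. Put $t_n=\gamma_1+\dots+\gamma_n$ and $s_n=\gamma_n(1+t_n)$, so that $\sum_ns_n^2\le\bar\gamma$. We assume $\bar\gamma\le1$. The constants below depend neither on the learning rates nor on $\Theta_0\in V'$. Let $T$ be the first $n$ with $\Theta_n\notin V$.

\emph{Step 1: size of one step.} Let $n\le T$. We write $\Delta$ for increments from time $n-1$ to time $n$. Quantities without a time index are taken at time $n-1$. The functions $N_{\tau,\omega}$, $(\tau,\omega)\in Z$, are uniformly bounded on $K$, and $Y_n$ is bounded. Thus \eqref{eq:sample} gives
\begin{equation}\label{eq:incr}
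|\Delta c|\le C\gamma_n,\qquad|\Delta w_i|\le C\gamma_n|v_i|,\qquad|\Delta v_i|\le C\gamma_n|w_i| .
\end{equation}
Summing the first bound shows that $c+\sum_{i\le m+4}|u_i|\le C(1+t_n)$. Let $i\le m+4$ and $D_i=v_i^2-|w_i|^2$. The terms of first order in $\Delta D_i$ cancel, so \eqref{eq:vw} yields $|\Delta D_i|\le C\gamma_n^2(|D_i|+1+t_n)$. The discrete Gronwall lemma gives
\begin{equation}\label{eq:Dbound}
|D_i|\le C\qquad\text{and hence}\qquad v_i^2+|w_i|^2\le C(1+t_n).
\end{equation}
Consequently,
\[
|v_i\Delta w_i+w_i\Delta v_i|\le Cs_n,\qquad|\Delta v_i\,\Delta w_i|\le Cs_n^2,\qquad
\frac{|\Delta v_i|}{|v_i|}\le\frac{C\gamma_n|w_i|^2}{|u_i|}\le Cs_n .
\]
For small $\bar\gamma$ no $v_i$ changes its sign.

\emph{Step 2: descent inequality.} In \eqref{eq:inverse}, $1/\tau$ is a linear function of $(u,c)=(u_1,\dots,u_{m+4},c)$, and every component of $\omega$ is either linear or $\tau$ times a linear function. On $V$ we have $\tau<\tau_0$ and $|(u,c)|\le C/\tau$. So the first and second derivatives of $(u,c)\mapsto(\tau,\omega)$ are bounded within a fixed distance of such points. For small $\bar\gamma$, Step~1 thus shows that $\tau_n>0$ and
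\[
|\Delta(\tau,\omega)|\le Cs_n,\qquad|\Delta(\tau,\omega)-\mathcal J\Delta\Theta|\le Cs_n^2,
\]
where $\mathcal J$ is the Jacobian of $\theta\mapsto(\tau,\omega)$ at $\Theta_{n-1}$. The old point lies in $Z_\beta$. By item~\ref{it:barrier} of Lemma~\ref{lem:trap}, the segment from the old point to the new one lies in $(0,\tau_0)\times B$ if $\bar\gamma$ is small. Hence $\Theta_n$ satisfies (a) and (b) of Setting~\ref{set:V}. The derivative of $E_f$ is bounded and Lipschitz on $Z$, so
\begin{equation}\label{eq:descent}
E_*\le\cL_f(\Theta_n)\le\cL_f(\Theta_{n-1})-\gamma_n\,\cG(\Theta_{n-1})\cdot\mathfrak g(\Theta_{n-1};X_n,Y_n)+Cs_n^2 .
\end{equation}
Also, on $\{T<\infty\}$ only condition (c) can fail at time $T$, so that $\cL_f(\Theta_T)\ge E_*+\beta$.

\emph{Step 3: conclusion.} The conditional expectation of $\mathfrak g(\Theta_{n-1};X_n,Y_n)$ given the past is $\cG(\Theta_{n-1})$. For small $\bar\gamma$, summing \eqref{eq:descent} therefore gives
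\[
\mathbb E\Bigl[\cL_f(\Theta_{n\wedge T})-E_*+\sum_{k\le n\wedge T}\gamma_k|\cG(\Theta_{k-1})|^2\Bigr]\le\frac{\delta\beta}{2}+C\bar\gamma\le\delta\beta .
\]
It follows that $\mathbb P(T<\infty)\le\delta$. On $\{T=\infty\}$ it follows from \eqref{eq:Dbound} and \eqref{eq:size} that $\sum_n\gamma_nc_{n-1}^{-4}<\infty$ almost surely. On this event $c_n$ is bounded below and $|c_n-c_{n-1}|\le C\gamma_n\le C$. Thus $|c_n^{-3}-c_{n-1}^{-3}|\le C\gamma_nc_{n-1}^{-4}$, and $c_n^{-3}$ converges. Its limit is zero because $\sum_n\gamma_n=\infty$. Hence $|\Theta_n|\ge c_n\to\infty$.
\end{proof}

\section{Existence of valleys at infinity for generic target functions}\label{sec:dense}

The main result of this section is Theorem~\ref{thm:dense}, which states that targets with a valley at infinity are, up to sign, dense in $C^\infty(K)$. The difficulty is that a perturbation which is small in $C^r$ for large $r$ cannot be used to prescribe the approximation error of a wide ANN on the scale of its individual neurons. We therefore confine the neurons collectively and never determine their positions.

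Lemma~\ref{lem:ridge} replaces the target by a sum $f_0$ of convex and concave ridge functions. We add two smooth perturbations to $f_0$. The first one, provided by Lemma~\ref{lem:test}, keeps any number of neurons close to the ridge directions. The second one consists of two low steps along slightly non-parallel hyperplanes. Lemma~\ref{lem:trace} bounds the influence of the confined neurons on these steps, uniformly in the number of neurons. Proposition~\ref{prop:construct} then finds the valley by a minimization.

Definition~\ref{def:valley} is invariant under translations and dilations of the input space. In this section we thus assume that $K=[-1,1]^d$. The range of $\nu\cdot x$ on $K$ is then $[-|\nu|_1,|\nu|_1]$, where $|\nu|_1=\sum_i|\nu_i|$.

\subsection{Approximation by ridge functions}

\begin{lemma}\label{lem:ridge}
Let $d\ge2$. Then the functions
\begin{equation}\label{eq:f0}
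f_0(x)=A_0(x)+\sum_{l=1}^L\epsilon_l\int_\R\sigma(\nu_l\cdot x-s)\,\pi_l(s)\dd s
\end{equation}
are dense in $C^\infty(K)$. Here $L\in\N$, $A_0\in\cA$ satisfies $\partial_2A_0\ne0$, $\epsilon_l\in\{-1,1\}$, the unit vectors $(1,0,\dots,0),\nu_1,\dots,\nu_L$ are pairwise linearly independent, and $0\le\pi_l\in C_c^\infty((-|\nu_l|_1,|\nu_l|_1))$.
\end{lemma}

\begin{proof}
Fix $r\in\N$. We first show that the functions $\varphi(\nu\cdot x)$ with $\nu\ne0$ and $\varphi\in C_c^\infty((-|\nu|_1,|\nu|_1))$ span a dense subspace of $C^r(K)$. Let $T$ be a continuous linear functional on $C^r(K)$ which annihilates them. For $\nu\neq0$ the distribution $\varphi\mapsto T(\varphi(\nu\cdot x))$ has order at most $r$ and is supported in $\{\pm|\nu|_1\}$. Let $p\in\{-1,1\}^d$. For $\nu$ in the open orthant containing $p$ we have $|\nu|_1=\nu\cdot p$, and therefore
\[
T\Bigl(\bigl((\nu\cdot x)^2-(\nu\cdot p)^2\bigr)^{r+1}(\nu\cdot x)^i\Bigr)=0\qquad\text{for all }i\in\N_0 .
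\]
The left hand side is a polynomial in $\nu$, so the identity holds for all $\nu\in\R^d$. Since $d\ge2$, there is a vertex $p'\ne\pm p$. For a dense set of $\nu$ the polynomials $(t^2-(\nu\cdot p)^2)^{r+1}$ and $(t^2-(\nu\cdot p')^2)^{r+1}$ in $t$ are coprime. B\'ezout's identity gives $T((\nu\cdot x)^i)=0$ for these $\nu$, and by continuity for all $\nu$. These powers span the polynomials, which are dense in $C^r(K)$. Hence $T=0$, and the Hahn--Banach theorem proves the claim.

We may normalize $|\nu|=1$. We have $\varphi(t)=\int\sigma(t-s)\varphi''(s)\dd s$, and $\varphi''$ is a difference of two non-negative functions in $C_c^\infty((-|\nu|_1,|\nu|_1))$. So each element of the span has the form \eqref{eq:f0}, except for the conditions on $\partial_2A_0$ and on linear independence. Arbitrarily small changes of $A_0$ and of the $\nu_l$ ensure these conditions and preserve the condition on the supports.
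\end{proof}

\subsection{Construction of confining perturbations}

\begin{setting}\label{set:ridge}
Let $d\ge2$ and $\fp$ be as in Theorem~\ref{thm:gf}, and let $f_0$ be as in \eqref{eq:f0} with $\partial_2A_0>0$. Choose compact intervals $I_l\subseteq(-|\nu_l|_1,|\nu_l|_1)$ which contain $\operatorname{supp}\pi_l$ in their interior. Choose $\rho_0\in(0,1/4)$ so small that every hyperplane $\{\nu_l\cdot x=s\}$, $s\in I_l$, meets
\[
O=\bigl\{x\in(-1,1)^d\colon\bigl||x_1|-\tfrac12\bigr|>\rho_0\bigr\}.
\]
Let $\cX$ be the span of the second order partial derivatives of functions in $C_c^\infty(O)$. For $\chi\in\cX$ and $(\xi,s)\in\Sph\times\R$ put $\Psi_\chi(\xi,s)=\int_K\chi(x)\sigma(\xi\cdot x-s)\dd x$.
\end{setting}

Such a $\rho_0$ exists by compactness of the $I_l$, because no $\nu_l$ is parallel to $(1,0,\dots,0)$. Integration by parts shows that
\begin{equation}\label{eq:annihilate}
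\int_K\chi\psi\dd x=0\qquad\text{for all $\chi\in\cX$ and all $\psi$ which are locally affine on $O$.}
\end{equation}

\begin{lemma}\label{lem:test}
Assume Setting~\ref{set:ridge}.
\begin{enumerate}[label=(\roman*)]
\item\label{it:separate} For every $l$ and every $\psi\in C^\infty(\R)$ there is $\chi\in\cX$ with $\Psi_\chi(\nu_l,\cdot)=\psi$ on $I_l$, with $\Psi_\chi(\nu_{l'},\cdot)=0$ for $l'\ne l$, and with $\|\chi\|_\infty\le C\|\psi\|_{C^2([-\sqrt d,\sqrt d])}$. The support of $\chi$ lies in a compact subset of $O$. This subset and $C$ do not depend on $\psi$.
\item\label{it:jets} For all $\Psi_1,\dots,\Psi_L\in C^\infty(\Sph\times\R)$ there are $\chi\in\cX$ and $C>0$ such that $|\Psi_\chi(\xi,s)-\Psi_l(\xi,s)|\le C|\xi-\nu_l|^3$ for all $l$, $\xi\in\Sph$, and $s\in I_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Phi\in C_c^\infty(\R^d)$ the Radon transform $\mathcal R\Phi(\xi,s)=\int_{\{\xi\cdot x=s\}}\Phi\dd\mathcal H^{d-1}$ is smooth on $\Sph\times\R$ and satisfies $\mathcal R(\partial_i\Phi)=\xi_i\partial_s\mathcal R\Phi$. For a homogeneous polynomial $Q$ of degree $q\ge2$ it follows that
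\begin{equation}\label{eq:radon}
\int(Q(\partial)\Phi)(x)\,\sigma(\xi\cdot x-s)\dd x=Q(\xi)\,\partial_s^{q-2}\mathcal R\Phi(\xi,s).
\end{equation}
There is $B_l\in C_c^\infty(O)$ with $\mathcal RB_l(\nu_l,\cdot)=1$ near $I_l$. Indeed, take a finite sum of bump functions whose Radon transform in the direction $\nu_l$ is positive on $I_l$, and multiply it by a suitable smooth function of $\nu_l\cdot x$.

Given $\psi$, let $\tilde\psi$ be obtained by integrating $\psi$ from $0$ exactly $q-2$ times, and put $\chi=Q(\partial)(\tilde\psi(\nu_l\cdot x)B_l)\in\cX$. Then $\|\chi\|_\infty\le C\|\psi\|_{C^2([-\sqrt d,\sqrt d])}$, and \eqref{eq:radon} shows that
\begin{equation}\label{eq:factor}
\Psi_\chi(\xi,s)=Q(\xi)H(\xi,s)\quad\text{with $H$ smooth and $H(\nu_l,\cdot)=\psi$ on $I_l$.}
\end{equation}
Let $Q_l$ be the multiple of $|\xi|^2\prod_{l'\ne l}(|\xi|^2-(\xi\cdot\nu_{l'})^2)^2$ with $Q_l(\nu_l)=1$. It vanishes to fourth order at every $\nu_{l'}$ with $l'\ne l$. The choice $Q=Q_l$ proves \ref{it:separate}.

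For \ref{it:jets}, let $\mathsf y(\xi)\in\R^{d-1}$ be the coordinates of the orthogonal projection of $\xi$ to $\nu_l^\perp$. They are local coordinates on $\Sph$ near $\nu_l$. Let $\alpha$ be a multi-index. By \eqref{eq:factor} with $Q=Q_l\,\mathsf y^\alpha$, we can add an arbitrary smooth function of $s\in I_l$ to the Taylor coefficient of $\mathsf y^\alpha$ at $\nu_l$. This changes no other coefficient of order at most $|\alpha|$ at $\nu_l$, and no coefficient of order at most two at any other $\nu_{l'}$. Matching the coefficients of orders $0$, $1$, and $2$ in turn proves \ref{it:jets}.
\end{proof}

Choose smooth functions $\beta_l\ge0$ which vanish on $\operatorname{supp}\pi_l$ and are positive at both endpoints of $I_l$. Apply item~\ref{it:jets} once with $\Psi_l=\epsilon_l(2|\xi-\nu_l|^2+\beta_l(s))$ and once with $\Psi_l=2\epsilon_l$. We obtain $\chi_0,\chi_1\in\cX$ and $r_0\in(0,1)$ such that on the tubes $T_l=\{(\xi,s)\in\Sph\times I_l\colon|\xi-\nu_l|\le r_0\}$
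\begin{equation}\label{eq:cert}
\epsilon_l\Psi_{\chi_0}(\xi,s)\ge|\xi-\nu_l|^2+\beta_l(s)
\qquad\text{and}\qquad
\epsilon_l\Psi_{\chi_1}(\xi,s)\ge1 .
\end{equation}
Moreover, $\Psi_{\chi_0}(\nu_l,\cdot)=0$ on $\operatorname{supp}\pi_l$. Together with \eqref{eq:annihilate} this gives $\int_K\chi_0f_0\dd x=0$.

\subsection{Estimates for the risk of the perturbed target}

We now define the perturbed target and the family of functions over which we minimize.

\begin{setting}\label{set:perturb}
Assume Setting~\ref{set:ridge}, fix $\chi_0,\chi_1,T_l$ as in \eqref{eq:cert}, and let $\delta>0$. Write $x=(x_1,y)$ with $y\in Y=[-1,1]^{d-1}$, and put
\[
n_1^*=x_1-\tfrac12,\qquad n_2^*=-x_1-\tfrac12,\qquad\fp_1(y)=\fp(\tfrac12,y),\qquad\fp_2(y)=\fp(-\tfrac12,y).
\]
For $k\in\{1,2\}$ let $\vartheta_k$ be the affine function of $y$ such that
\begin{equation}\label{eq:dual}
\int_Y\vartheta_k\,\varphi\,\fp_k\dd y=\partial\varphi/\partial x_2\qquad\text{for all affine functions $\varphi$ of $y=(x_2,\dots,x_d)$.}
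\end{equation}
Let $\Lambda=4(\sqrt d+\max_k\max_Y|\vartheta_k|)$. Choose $\Gamma\in C^\infty(\R,[0,1])$ with $\Gamma=0$ on $(-\infty,-\Lambda]$, $\Gamma=1$ on $[\Lambda,\infty)$, and $\Gamma(t)=\frac12+t/\Lambda$ for $|t|\le\Lambda/4$. For $0<\rho<\rho_0/(2\Lambda)$ and $0<\eps<1/3$ put
\begin{equation}\label{eq:target}
g_k=\Gamma(n_k^*/\rho-\vartheta_k),\qquad f=f_0-\delta\chi_0/\fp+\eps(g_1+g_2).
\end{equation}
A configuration with $m\in\N_0$ atoms consists of $z=(\zeta_0,\zeta_1,\zeta_2)\in\R^{d-1}\times\R^2$ with $|z|\le1$, of $A,j_1,j_2\in\cA$, and, for $i\le m$, of an index $l(i)\in\{1,\dots,L\}$, a mass $\mu_i\ge0$, and a point $(\xi_i,s_i)\in T_{l(i)}$. For a configuration put
\begin{gather*}
\varphi_1=\zeta_1+\zeta_0\cdot y,\qquad\varphi_2=\zeta_2-\zeta_0\cdot y,\qquad n_k=n_k^*+\rho\varphi_k,\qquad
P=A+\sum_{i=1}^m\epsilon_{l(i)}\mu_i\sigma(\xi_i\cdot x-s_i),\\
N=P+\sum_{k=1}^2j_k\ind_{\{n_k>0\}},\qquad W_z=\sum_{k=1}^2(\ind_{\{n_k>0\}}-g_k),\qquad
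D=P-f_0+\sum_{k=1}^2(j_k-\eps)\ind_{\{n_k>0\}},\\
X=\Bigl(\|D\|_2^2+2\delta\sum_{i=1}^m\mu_i\,\epsilon_{l(i)}\Psi_{\chi_0}(\xi_i,s_i)\Bigr)^{1/2}.
\end{gather*}
\end{setting}

The function $f$ is smooth, because $\chi_0$ has compact support in the interior of $K$. In the notation of Setting~\ref{set:main} we have $N=N_{0,\omega}$, where
\begin{equation}\label{eq:identify}
e_0=(1,0,\dots,0),\quad e=(1,\rho\zeta_0),\quad q_k=-\tfrac12+\rho\zeta_k,\quad\varsigma_i=\epsilon_{l(i)},\quad u_i=\mu_i(\xi_i\cdot x-s_i).
\end{equation}
In this subsection, constants may depend on $\fp$, $f_0$, $\delta$, and the auxiliary choices made above. They do not depend on $\rho$, $\eps$, $m$, or the configuration.

\begin{lemma}\label{lem:expand}
Assume Setting~\ref{set:perturb}. Then $|W_z|\le1$, the function $W_z$ vanishes outside the two strips $\{|n_k^*|\le2\Lambda\rho\}$, and
\begin{gather}
\|N-f\|_2^2=\|\delta\chi_0/\fp\|_2^2+\eps^2\|W_z\|_2^2+X^2+2\eps\langle W_z,D\rangle,\label{eq:expand}\\
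\|W_z\|_2^2\ge\|W_0\|_2^2+C^{-1}\rho|z|^2-C\rho^2.\label{eq:wall}
\end{gather}
\end{lemma}

\begin{proof}
On $Y$ we have $|\varphi_k|+|\vartheta_k|\le\Lambda/4$. So the $k$-th summand of $W_z$ is supported in the $k$-th strip. The strips are disjoint from each other and from $O$. This gives the first two claims and $\langle\chi_0/\fp,W_z\rangle=0$. By \eqref{eq:annihilate} and $\int_K\chi_0f_0\dd x=0$ we also have $\langle\chi_0/\fp,D\rangle=\sum_i\mu_i\epsilon_{l(i)}\Psi_{\chi_0}(\xi_i,s_i)$. Now \eqref{eq:expand} follows from
\begin{equation}\label{eq:residual}
N-f=\delta\chi_0/\fp+\eps W_z+D .
\end{equation}
In the $k$-th strip we use the variable $t=n_k^*/\rho$. There $\fp=\fp_k(y)+O(\rho)$. Since $(1-g_k)^2-g_k^2=1-2g_k$, we obtain, with oriented inner integrals,
\begin{align*}
\|W_z\|_2^2-\|W_0\|_2^2
&=\rho\sum_{k=1}^2\int_Y\int_{-\varphi_k}^0\bigl(1-2\Gamma(t-\vartheta_k)\bigr)\dd t\,\fp_k\dd y+O(\rho^2)\\
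&=\frac\rho\Lambda\sum_{k=1}^2\int_Y(\varphi_k^2+2\vartheta_k\varphi_k)\,\fp_k\dd y+O(\rho^2).
\end{align*}
By \eqref{eq:dual} the linear terms cancel, because $\varphi_1+\varphi_2$ is constant. The quadratic terms form a positive definite quadratic form in $z$. This proves \eqref{eq:wall}.
\end{proof}

The next lemma converts the integral quantity $X$ into control on individual hyperplanes.

\begin{lemma}\label{lem:trace}
Assume Setting~\ref{set:perturb} and let $\rho$ be sufficiently small. Then every configuration with $X\le1$ satisfies $\sum_i\mu_i\le C$ and
\begin{equation}\label{eq:trace}
|A-A_0|+|j_1-\eps|+|j_2-\eps|+\int_Y\bigl|(P-f_0)(t(y),y)\bigr|\dd y\le CX
\end{equation}
for every affine $t\colon Y\to[-1,1]$ with $|\nabla t|\le\rho$. Moreover, $|\langle W_z,D\rangle|\le C\rho X$.
\end{lemma}

\begin{proof}
By \eqref{eq:cert} and \eqref{eq:annihilate},
\[
\sum_i\mu_i\le\int_K\chi_1P\dd x=\int_K\chi_1f_0\dd x+\langle\chi_1/\fp,D\rangle\le C .
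\]
Let $\tilde P$ arise from $P$ by replacing each $\xi_i$ by $\nu_{l(i)}$. The Cauchy--Schwarz inequality and \eqref{eq:cert} give
\begin{equation}\label{eq:straight}
\|P-\tilde P\|_\infty\le\sqrt d\,\Bigl(\sum_i\mu_i\Bigr)^{1/2}\Bigl(\sum_i\mu_i|\xi_i-\nu_{l(i)}|^2\Bigr)^{1/2}\le CX .
\end{equation}
There are finite signed measures $\lambda_l$ on $I_l$ such that
\[
\tilde P-f_0=A-A_0+\sum_{l=1}^LG_l(\nu_l\cdot x),\qquad G_l(t)=\int\sigma(t-s)\,\lambda_l(\mathrm ds).
\]
Let $\varphi\in C_c^\infty((-\sqrt d,\sqrt d))$ satisfy $|\varphi|\le1$, and put $\psi(s)=\int\varphi(t)\sigma(t-s)\dd t$. Then $\psi''=\varphi$ and $\|\psi\|_{C^2([-\sqrt d,\sqrt d])}\le C$. Let $\chi$ be given by item~\ref{it:separate} of Lemma~\ref{lem:test}. It is bounded by $C$, and it is supported in a fixed compact set on which $\fp$ is bounded below. By \eqref{eq:annihilate} and \eqref{eq:straight},
\[
\int\varphi\,G_l\dd t=\int\psi\dd\lambda_l=\int_K\chi(\tilde P-f_0)\dd x=\int_K\chi\,(D+\tilde P-P)\dd x\le CX .
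\]
Taking the supremum over $\varphi$ yields $\|G_l\|_{L^1(-\sqrt d,\sqrt d)}\le CX$.

The image of Lebesgue measure on $K$ under $x\mapsto\nu_l\cdot x$ has a bounded density. Hence
\[
A-A_0+\sum_{k=1}^2(j_k-\eps)\ind_{\{n_k>0\}}=D+\tilde P-P-\sum_{l=1}^LG_l(\nu_l\cdot x)
\]
has norm at most $CX$ in $L^1(\fp\dd x)$. Restricting to a fixed ball in each of the three components of $O$ bounds the first three terms in \eqref{eq:trace}.

Since $\nu_l$ is not parallel to $(1,0,\dots,0)$, the gradient of $y\mapsto\nu_l\cdot(t(y),y)$ is bounded away from zero for small $\rho$. So the image of Lebesgue measure on $Y$ under this map has a uniformly bounded density, and $\int_Y|G_l(\nu_l\cdot(t(y),y))|\dd y\le CX$. Together with \eqref{eq:straight} and the bound for $A-A_0$ this completes the proof of \eqref{eq:trace}. The last claim follows by applying \eqref{eq:trace} with constant $t$ and integrating over the two strips, whose width is $4\Lambda\rho$.
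\end{proof}

\begin{prop}\label{prop:construct}
Assume Setting~\ref{set:perturb}. Then there exists $\rho_1>0$ such that for all $\rho,\eps\in(0,\rho_1)$ the target \eqref{eq:target} has a valley at infinity of level at most $\|\delta\chi_0/\fp\|_2^2+2\eps^2$.
\end{prop}

\begin{proof}
Call a configuration \emph{good} if
\[
\|N-f\|_2^2\le\|\delta\chi_0/\fp\|_2^2+\eps^2\|W_0\|_2^2+\eps^2\rho^2 .
\]

\emph{Step 1: good configurations exist.} Take $z=0$, $A=A_0$, and $j_1=j_2=\eps$. Approximate each measure $\pi_l(s)\dd s$ weakly by finitely many non-negative point masses in $\operatorname{supp}\pi_l$, and give these atoms the direction $\nu_l$. Then $\Psi_{\chi_0}$ vanishes at all atoms, and $X=\|P-f_0\|_2$ can be made arbitrarily small. By \eqref{eq:expand} this yields a good configuration.

\emph{Step 2: estimates for good configurations.} By \eqref{eq:expand} and $|W_z|\le1$, a good configuration satisfies $X^2\le2\eps^2+2\eps X$. Hence $X\le3\eps\le1$, and Lemma~\ref{lem:trace} applies. Inserting its last bound and \eqref{eq:wall} into \eqref{eq:expand} gives
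\[
C^{-1}\eps^2\rho|z|^2+X^2\le C\eps^2\rho^2+C\eps\rho X .
\]
Therefore
\begin{equation}\label{eq:good}
X\le C\eps\rho\qquad\text{and}\qquad|z|\le C\sqrt\rho .
\end{equation}

\emph{Step 3: minimization.} Let $m$ be the smallest number of atoms of a good configuration. Fix indices $l(1),\dots,l(m)$ for which a good configuration exists. By Lemma~\ref{lem:trace}, the good configurations with these indices form a compact set. So $\|N-f\|_2^2$ attains its minimum over all configurations with these indices. The set $\mathcal M$ of minimum points is compact and consists of good configurations.

We show that no constraint is active on $\mathcal M$. All masses are positive by the minimality of $m$. By \eqref{eq:good} we have $|z|<1$ for small $\rho$. Differentiating with respect to $\mu_i$ and using \eqref{eq:residual} gives
\[
\delta\,|\Psi_{\chi_0}(\xi_i,s_i)|=\bigl|\langle\eps W_z+D,\sigma(\xi_i\cdot x-s_i)\rangle\bigr|\le C\eps .
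\]
By \eqref{eq:cert}, $|\Psi_{\chi_0}|$ is bounded below by a positive constant on the boundary of each $T_l$ in $\Sph\times\R$. So for small $\eps$ every $(\xi_i,s_i)$ lies in the interior of its tube.

Under \eqref{eq:identify}, the configurations with $|z|<1$, positive masses, and atoms in the interior of their tubes correspond homeomorphically to an open set $\Omega_0$ of regular points. We have shown that $\mathcal M$ is the set of minimum points of $E_f(0,\cdot)$ on $\Omega_0$.

\emph{Step 4: the sign of $\partial_\tau E_f$ on $\mathcal M$.} The set $K\cap\{n_k=0\}$ is a graph over $Y$ of the kind considered in Lemma~\ref{lem:trace}. As $|\partial_1n_k|=1$, the bracket $[\,\cdot\,]_{n_k}$ is the integral over this graph with respect to $\fp\dd y$. On this graph $\chi_0=0$, $g_{3-k}=0$, and $1-2g_k=2(\varphi_k+\vartheta_k)/\Lambda$. With $R=P-f$ we thus have there
\[
j_k(2R+j_k)=j_k\Bigl(\frac{2\eps}{\Lambda}(\varphi_k+\vartheta_k)+2(P-f_0)+(j_k-\eps)\Bigr).
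\]
By \eqref{eq:trace} and \eqref{eq:good}, this function differs from $2\eps^2\vartheta_k/\Lambda$ by at most $C\eps^2\sqrt\rho$ in $L^1(Y)$. On the second graph we also have $A\fp=A_0(-\frac12,y)\fp_2(y)+O(\rho)$. Hence \eqref{eq:dual} yields
\[
F_2(A)=\frac{2\eps^2}{\Lambda}\int_YA_0(-\tfrac12,y)\,\vartheta_2\,\fp_2\dd y+O(\eps^2\sqrt\rho)=\frac{2\eps^2}{\Lambda}\,\partial_2A_0+O(\eps^2\sqrt\rho).
\]
Since $|j_k|\le C\eps$, the other terms in \eqref{eq:dtau} are $O(\eps^3)$. Consequently, on $\mathcal M$,
\[
\partial_\tau E_f(0,\omega)\ge\eps^2\Bigl(\frac{2\,\partial_2A_0}{\Lambda}-C\sqrt\rho-C\eps\Bigr),
\]
which is positive for small $\rho$ and $\eps$. The bound for the level holds because the points of $\mathcal M$ are good.
\end{proof}

\subsection{Blow up phenomena for generic target functions}\label{ss:proofs}

\begin{theorem}\label{thm:dense}
Let $d\ge2$, $K$, $\fp$, and $\eta$ be as in Theorem~\ref{thm:gf}. Let $\cU$ be the set of all $f\in C(K)$ such that $f$ or $-f$ has a valley at infinity of level less than $\eta$. Then $\cU$ is open in $C(K)$ and $\cU\cap C^\infty(K)$ is dense in $C^\infty(K)$.
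\end{theorem}

\begin{proof}
Openness is part of Lemma~\ref{lem:trap}. For density, it suffices by Lemma~\ref{lem:ridge} to approximate a function $f_0$ of the form \eqref{eq:f0} in a given norm $C^r(K)$. Since $\cU=-\cU$, we may assume that $\partial_2A_0>0$. First choose $\delta$ so that $\delta\chi_0/\fp$ is as small as required in $C^r(K)$ and $\|\delta\chi_0/\fp\|_2^2<\eta/2$. Then fix $\rho<\rho_1$, with $\rho_1$ from Proposition~\ref{prop:construct}. This fixes the smooth functions $g_1$ and $g_2$. Finally choose $\eps<\rho_1$ so that $\eps(g_1+g_2)$ is as small as required in $C^r(K)$ and $2\eps^2<\eta/2$. By Proposition~\ref{prop:construct}, the function \eqref{eq:target} belongs to $\cU$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:gf} and \ref{thm:sgd}]
Take $\cU$ from Theorem~\ref{thm:dense}. The isometry $(w,v,c)\mapsto(w,-v,-c)$ changes the sign of the realization function. It maps GF trajectories for $f$ to GF trajectories for $-f$, and SGD with labels $Y_n$ to SGD with labels $-Y_n$. We may thus assume that $f$ itself has a valley at infinity, of order $m$, say. Put $h_0=m+4$ and apply Propositions~\ref{prop:gf} and \ref{prop:sgd}.
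\end{proof}

\section{Blow up phenomena for ANNs with four hidden neurons}\label{sec:four}

In this section $\fp$ is constant and $m=0$. We consider the best approximation of a polynomial $g$ by functions which are affine on each of three parallel slabs. Proposition~\ref{prop:generic} shows that for almost every $g$ the functional $F_2$ does not vanish at the optimum. Its proof is a dimension count based on Lemma~\ref{lem:onto}. Adding a comparatively large affine function to $g$ then makes the term $F_2(A)$ dominate in \eqref{eq:dtau}.

\subsection{Approximation on three parallel slabs}

\begin{setting}\label{set:slabs}
Let $d\ge2$, let $\fp$ be constant, let $r\ge4d+5$, and let $\cP$ be the space of polynomials on $\R^d$ of degree at most $r$. Let $\mathcal Z$ be the set of all $z=(e,q_1,q_2)\in\Sph\times\R^2$ such that $q_1+q_2<0$ and both hyperplanes $H_k=\{n_k=0\}$ meet the interior of $K$, with $n_k$ as in Setting~\ref{set:main}. For $z\in\mathcal Z$ and $g\in\cP$ let
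\[
\Pi_zg=A+j_1\ind_{\{n_1>0\}}+j_2\ind_{\{n_2>0\}},\qquad A,j_1,j_2\in\cA,
\]
be the orthogonal projection of $g$ to the space of functions of this form. Let $\cA(H_k)$ be the $d$-dimensional space of affine functions on $H_k$. Put $J_k=j_k|_{H_k}$, and let $Q_k$ be the symmetric bilinear form $Q_k(\psi,\psi')=[\psi\psi'(2A-2g+j_k)]_{n_k}$ on $\cA(H_k)$.
\end{setting}

For the target $g$, the functionals in \eqref{eq:force} are $F_k(\psi)=Q_k(J_k,\psi|_{H_k})$.

\begin{lemma}\label{lem:onto}
Assume Setting~\ref{set:slabs} and let $z\in\mathcal Z$. Then the linear map $g\mapsto(J_1,J_2,Q_1,Q_2)$ on $\cP$ is surjective.
\end{lemma}

\begin{proof}
Symmetric bilinear forms on $\cA(H_k)$ correspond bijectively to linear functionals on the polynomials of degree at most two on $H_k$. It thus suffices to show that $\Pi_zg$ and the moments of $g$ up to order two on $K\cap H_1$ and $K\cap H_2$ can be prescribed independently. Let $\psi=\psi_0+\sum_k\psi_k\ind_{\{n_k>0\}}$ with $\psi_0,\psi_1,\psi_2\in\cA$, and let $\pi_1,\pi_2$ be polynomials of degree at most two. Suppose that
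\begin{equation}\label{eq:relation}
\langle\psi,g\rangle+[\pi_1g]_{n_1}+[\pi_2g]_{n_2}=0\qquad\text{for all }g\in\cP .
\end{equation}
We have to show that $\psi=0$ and $\pi_k|_{H_k}=0$.

Put $W=\prod_{i=1}^d(x_i-a)^2(b-x_i)^2$, and let $\partial_{(k)}$ be the derivative in the direction $\nabla n_k=\pm e$. Let $G$ be a polynomial multiple of $W$ of degree at most $4d+7$. Inserting $g=\partial_{(1)}^2G=\partial_{(2)}^2G\in\cP$ into \eqref{eq:relation} and integrating by parts gives
\[
\sum_{k=1}^2\bigl[G\,\partial_{(k)}\psi_k-\psi_k\,\partial_{(k)}G+\pi_k\,\partial_{(k)}^2G\bigr]_{n_k}=0 .
\]
If $G$ is divisible by $n_2^3$, the term $k=2$ vanishes. On $H_1$ the function $n_2$ is a non-zero constant. The choice $G=Wn_2^3n_1^2\pi_1$ gives $[W\pi_1^2]_{n_1}=0$, so $\pi_1|_{H_1}=0$. Next, $G=Wn_2^3n_1\psi_1$ gives $\psi_1|_{H_1}=0$. Then $G=Wn_2^3$ gives $\partial_{(1)}\psi_1=0$, and hence $\psi_1=0$. In the same way $\pi_2|_{H_2}=0$ and $\psi_2=0$. Finally, $g=\psi_0$ in \eqref{eq:relation} gives $\psi_0=0$.
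\end{proof}

\begin{prop}\label{prop:generic}
Assume Setting~\ref{set:slabs}. Then for Lebesgue almost every $g\in\cP$ the function $\mathcal Z\ni z\mapsto\|\Pi_zg-g\|_2^2$ has a finite non-empty set of global minimum points, and $F_2\ne0$ at each of them.
\end{prop}

\begin{proof}
This function is the sum of the errors of the best affine approximations of $g$ on the three slabs. It extends continuously to the compact closure of $\mathcal Z$, since the error on a slab tends to zero with its volume. At a boundary point of $\mathcal Z$ at most two slabs have positive volume. This partition is refined by the partition of some point of $\mathcal Z$, and refining does not increase the error. So the minimum is attained in $\mathcal Z$.

At a minimum point, Proposition~\ref{prop:E} and $F_k(n_k)=0$ show that
\begin{equation}\label{eq:stationary}
F_1(\psi_1)+F_2(\psi_2)=0\qquad\text{for all $\psi_1,\psi_2\in\cA$ for which $\psi_1+\psi_2$ is constant.}
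\end{equation}
This means that $F_1=F_2$ on $\cA$ and that this functional vanishes on $1$ and on $e\cdot x$. So \eqref{eq:stationary} confines $(F_1,F_2)$ to a subspace of dimension $d-1$, that is, of codimension $d+1$, in $\cA(H_1)^*\times\cA(H_2)^*$.

The integrals of monomials over the slabs and over the sections $K\cap H_k$ are semialgebraic functions of $z$, as one sees by triangulating these polytopes. Hence
\begin{align*}
\mathcal S_0&=\{(g,z)\in\cP\times\mathcal Z\colon F_1=F_2=0\},\\
\mathcal S_1&=\{(g,z)\in\cP\times\mathcal Z\colon J_1\ne0,\ J_2\ne0,\ \text{and \eqref{eq:stationary} holds}\}
\end{align*}
are semialgebraic sets. We bound their dimensions through their fibers over $\mathcal Z$ (see, e.g., \cite{BCR} for the dimension theory of semialgebraic sets). For $J\ne0$ the map $Q\mapsto Q(J,\cdot)$ from symmetric forms to linear functionals is surjective. In particular, $\{(J,Q)\colon Q(J,\cdot)=0\}$ has codimension $d$. By Lemma~\ref{lem:onto}, the fibers of $\mathcal S_0$ have codimension $2d$ in $\cP$ and the fibers of $\mathcal S_1$ have codimension $d+1$. As $\dim\mathcal Z=d+1<2d$, we obtain
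\[
\dim\mathcal S_0<\dim\cP\qquad\text{and}\qquad\dim\mathcal S_1\le\dim\cP .
\]
Thus, for $g$ outside a semialgebraic set of positive codimension, no $z$ satisfies $(g,z)\in\mathcal S_0$ and only finitely many $z$ satisfy $(g,z)\in\mathcal S_1$. For such $g$, at every minimum point $z$ we have $F_1=F_2\ne0$. In particular $J_1,J_2\ne0$, so that $(g,z)\in\mathcal S_1$.
\end{proof}

\subsection{Blow up phenomena for almost every weakly nonlinear polynomial}\label{ss:fourproof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $g$ be as in Proposition~\ref{prop:generic}. Fix a minimum point $z=(e,q_1,q_2)$, with the associated $A,j_1,j_2$ and $F_2$. Use Setting~\ref{set:main} with $m=0$ and $e_0=e$. Since the minimum points are isolated, $\omega=(z,A,j_1,j_2)$ is a strict local minimum point of $E_g(0,\cdot)$. Put $\cA_g=\ker F_2$ and let $A_0\in\cA\setminus\cA_g$.

Let $\eps\ne0$ and $f=A_0+\eps g$. For all points $(z',A',j_1',j_2')\in\Omega$ we have
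\[
E_f\bigl(0,(z',A_0+\eps A',\eps j_1',\eps j_2')\bigr)=\eps^2E_g\bigl(0,(z',A',j_1',j_2')\bigr).
\]
So $\omega_\eps=(z,A_0+\eps A,\eps j_1,\eps j_2)$ is a regular strict local minimum point of $E_f(0,\cdot)$. Formula \eqref{eq:dtau} gives
\[
\partial_\tau E_f(0,\omega_\eps)=\eps^2F_2(A_0)+O(|\eps|^3).
\]
If $F_2(A_0)>0$, then $f$ has a valley at infinity of order $0$ for all small $|\eps|>0$. If $F_2(A_0)<0$, the same holds for $-f=-A_0+(-\eps)g$. Propositions~\ref{prop:gf} and \ref{prop:sgd}, together with the symmetry used in Subsection~\ref{ss:proofs}, now give (a) and (b) for every $h\ge4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18 (2017).

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CFG} E.~J.~Cand\`es and C.~Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.} 67 (2014).

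\bibitem{DDKL} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D.~Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20 (2020).

\bibitem{DJK} S.~Dereich, A.~Jentzen, and S.~Kassing. On the existence of minimizers in shallow residual ReLU neural network optimization landscapes. arXiv:2302.14690.

\bibitem{DKsgd} S.~Dereich and S.~Kassing. Convergence of stochastic gradient descent schemes for {\L}ojasiewicz-landscapes. arXiv:2102.09385.

\bibitem{DK} S.~Dereich and S.~Kassing. On the existence of optimal shallow feedforward networks with ReLU activation. arXiv:2303.03950.

\bibitem{Quiver} Divergence of learning dynamics and compactification on quiver moduli. Preprint, arXiv:2612.22491.

\bibitem{DoJK} T.~Do, A.~Jentzen, and B.~Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.

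\bibitem{DHL} S.~S.~Du, W.~Hu, and J.~D.~Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.

\bibitem{DP} V.~Duval and G.~Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.} 15 (2015).

\bibitem{EJRW} S.~Eberle, A.~Jentzen, A.~Riekert, and G.~S.~Weiss. Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation. arXiv:2108.08106.

\bibitem{EJRWnorm} S.~Eberle, A.~Jentzen, A.~Riekert, and G.~Weiss. Normalized gradient flow optimization in the training of ReLU artificial neural networks. arXiv:2207.06246.

\bibitem{GJL} D.~Gallon, A.~Jentzen, and F.~Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641.

\bibitem{JR} A.~Jentzen and A.~Riekert. On the existence of global minima and convergence analyses for gradient descent methods in the training of deep neural networks. arXiv:2112.09684.

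\bibitem{KGDJ} J.~Kranz, D.~Gallon, S.~Dereich, and A.~Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.

\bibitem{OWSS} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. \emph{ICLR}, 2020.

\bibitem{PRV} P.~Petersen, M.~Raslan, and F.~Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21 (2021).

\bibitem{Pinkus} A.~Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971.

\bibitem{VBB} L.~Venturi, A.~S.~Bandeira, and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.} 20 (2019).

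\end{thebibliography}
\end{document}
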